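\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{On Learning Rates and Spectral Gaps: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small learning rate makes stochastic gradient descent slow to leave a local minimum. Shi, Su and Jordan quantified this effect in a diffusion model. With learning rate $s$, the risk approaches its stationary value at a linear rate $\lambda_s$, and $\lambda_s\sim\alpha\e^{-2H_f/s}$ when the objective $f$ is a Morse function with several local minima. Their derivation of this Eyring--Kramers formula rests on the semiclassical theory of the Witten-Laplacian, which is especially involved when critical values coincide. In this paper, we prove the formula directly, from the Poincar\'e inequality on a ball, the Morse lemma and Laplace's method. One argument covers all such Morse functions, generic or not, under exactly the original hypotheses. It identifies $\alpha$ as the minimum of a finite-dimensional Rayleigh quotient and gives a relative error of $O(s)$.
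\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a function $f$ on $\R^d$ through the iteration $x_{k+1}=x_k-s\nabla f(x_k)-s\xi_k$, where $s>0$ is the learning rate and $\xi_k$ is noise. Shi, Su and Jordan~\cite{SSJ} study the role of $s$ by means of the \emph{learning-rate-dependent stochastic differential equation}
\begin{equation}\label{eq:sde}
\dd X_s=-\nabla f(X_s)\,\dd t+\sqrt{s}\,\dd W.
\end{equation}
Their main result has two parts. The first \cite[Theorem 1]{SSJ} bounds the excess risk by a stationary term plus a multiple of $\e^{-\lambda_st}$. The second \cite[Theorem 2]{SSJ} states that, for a Morse function with at least two local minima,
\begin{equation}\label{eq:intro}
\lambda_s=(\alpha+o(1))\,\e^{-\frac{2H_f}{s}}\qquad\text{as }s\to0,
\end{equation}
with positive constants $\alpha$ and $H_f$ determined by $f$. This formula is the basis of their explanation of learning rate decay.

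Nearly all of the difficulty lies in \eqref{eq:intro}. In \cite{SSJ} it is deduced from a theorem of H\'erau, Hitrik and Sj\"ostrand~\cite{HHS} when $f$ is generic, and from a theorem of Michel~\cite{Michel} otherwise. We prove both parts without using these theorems or any other result on metastability.

\subsection{Overview of contributions}

The rate $\lambda_s$ is the infimum, over functions $u$, of the ratio of a Dirichlet energy to a variance. We estimate this ratio directly. Three observations keep the argument short.

\begin{enumerate}
\item \textbf{A crude estimate is enough inside the wells.} On a fixed compact subset of $\{f<h\}$, the weight $\e^{-2f/s}$ is exponentially larger than $\e^{-2h/s}$. The \emph{unweighted} Poincar\'e inequality therefore lets us replace $u$ by a constant on each component of $\{f<h\}$. The same estimate shows that only the local minima contribute to the variance. This removes the need for harmonic approximation, for sharp local Poincar\'e inequalities and for elliptic regularity.

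\item \textbf{Each saddle costs two Laplace integrals.} Changing the sign of the negative eigenvalue of the Hessian gives a positive definite matrix. Both the upper and the lower bound at a saddle reduce to a Laplace integral with this Hessian, in Euclidean coordinates and over a set that does not depend on $s$.

\item \textbf{Ties need no separate treatment.} We compare all minima of height $b$ with all saddles of height $b+H_f$ at once. Different values of $b$ use different saddles, so the resulting inequalities can be added. This replaces the recursive labeling of minima and the analysis of a multiscale interaction matrix.
\end{enumerate}

\subsection{Related work}

The exponential order of the spectral gap goes back to Holley, Kusuoka and Stroock~\cite{HKS}, and $H_f$ is their critical depth. For generic $f$, the prefactor was obtained by potential theory in \cite{BEGK,BGK} and by semiclassical analysis in \cite{HKN,HHS}. Arbitrary Morse functions are treated by Michel~\cite{Michel}, using quasimodes for $0$-forms and $1$-forms and graded matrices. They are also treated by Bony, Le Peutrec and Michel~\cite{BLM}, using Gaussian quasimodes, resolvent estimates and Schur complements. These two papers obtain much more than \eqref{eq:intro}, since they describe all the exponentially small eigenvalues. Both assume conditions at infinity that are not among the hypotheses of \cite{SSJ}.

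The proof closest to ours is that of Menz and Schlichting~\cite{MS}, who also bound the variance by the energy. They construct Lyapunov functions on a partition of $\R^d$ to obtain local Poincar\'e inequalities of the optimal order, and then transport one local Gibbs measure to another. Their theorem is stated under a nondegeneracy assumption, and they refer to \cite{BGK} for the matching bound. Lemmas~\ref{lem:flat} and~\ref{lem:saddle} below take the place of those two constructions. Reductions to finite networks that allow ties also appear in \cite{ST,AJV,LLM}.

The individual devices that we use are known. The estimate at infinity is a cutoff version of the argument in \cite[Theorem A.1]{Villani}. The error-function profile across a saddle comes from \cite{BEGK}, and its evaluation through a phase with a nondegenerate minimum is as in \cite{LPM,BLM}. Our lower bound at a saddle is a local form of Thomson's principle with a Gaussian test flow; compare \cite{Berglund}. Near constancy on fixed regions below a barrier is used for capacitary potentials by Wang and Zhu~\cite{WZ}, and is in the spirit of the path argument of \cite{HKS}. The contribution here is to show that these devices, combined through the grouping by height and the covering argument of Section~\ref{sec:lower}, prove the whole theorem.

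\subsection{Organization}

Section~\ref{sec:prelim} fixes the assumptions and lists the textbook facts that we use. Section~\ref{sec:main} states the two theorems, which are proved in Sections~\ref{sec:linear} and~\ref{sec:rate}. Section~\ref{sec:discussion} comments on the scope of the method. The appendix compares our definition of $H_f$ with that of \cite{SSJ}.

\section{Preliminaries}\label{sec:prelim}

Let $f\in C^\infty(\R^d)$, and write $f^\star=\inf f$ and $V_s=\|\nabla f\|^2/s-\Delta f$. The two standing assumptions are those of \cite{SSJ}.

\begin{defn}[Confining condition]
The function $f$ is \emph{confining} if $f(x)\to+\infty$ as $\|x\|\to\infty$ and $\e^{-2f/s}$ is integrable for every $s>0$.
\end{defn}

\begin{defn}[Villani condition]
The function $f$ satisfies the \emph{Villani condition} if, for every $s>0$, we have $V_s(x)\to+\infty$ as $\|x\|\to\infty$.
\end{defn}

Let $\mu_s\propto\e^{-2f/s}$ denote the Gibbs distribution as well as its density. It is convenient to use a second normalization, and to set
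\[
\dd\nu_s=(\pi s)^{-\frac d2}\e^{-\frac{2f}{s}}\dd x,\qquad
\cE_s(u;U)=\frac s2\int_U\|\nabla u\|^2\dd\nu_s,\qquad \cE_s(u)=\cE_s(u;\R^d).
\]
With $\cC=C_c^\infty(\R^d)+\R$, the \emph{exponential decay constant} is
\begin{equation}\label{eq:gap}
\lambda_s=\inf_{u\in\cC\text{ nonconstant}}\ \frac{\cE_s(u)}{\min_{c\in\R}\int(u-c)^2\,\dd\nu_s}.
\end{equation}

We recall the standard link between \eqref{eq:sde} and \eqref{eq:gap}; see \cite{BGL}. The generator of \eqref{eq:sde} is $\mathscr L_s=\frac s2\Delta-\nabla f\cdot\nabla$. The process does not explode, because $\mathscr L_sf=-\frac s2V_{s/2}$ is bounded above. The generator is essentially self-adjoint on $C_c^\infty(\R^d)\subset L^2(\mu_s)$. If $X_s(0)$ has a density $\rho\in L^2(\mu_s^{-1})$, then $X_s(t)$ has density $\rho_s(t,\cdot)=\mu_s\,\e^{t\mathscr L_s}(\rho/\mu_s)$. The number \eqref{eq:gap} is the bottom of the spectrum of $-\mathscr L_s$ on functions of mean zero. By the spectral theorem, it is the best constant such that
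\begin{equation}\label{eq:decay}
\|\rho_s(t,\cdot)-\mu_s\|_{\mu_s^{-1}}\le\e^{-\lambda_st}\|\rho-\mu_s\|_{\mu_s^{-1}}
\end{equation}
for all such $\rho$ and all $t\ge0$, where $\|g\|^2_{\mu_s^{-1}}=\int g^2\mu_s^{-1}\dd x$. Since $-2\mathscr L_s$ is unitarily equivalent to the Schr\"odinger operator $-s\Delta+V_s$, this is the constant $\lambda_s$ of \cite[Section 6.1]{SSJ}.

Beyond this, we use three textbook facts. Write $u_B$ for the Lebesgue average of $u$ over a ball $B$.

\begin{lem}[Poincar\'e inequality]\label{lem:poincare}
Let $U$ be a connected union of finitely many open balls, and let $B\subset\overline U$ be a ball. There is a constant $C$ such that $\int_U(u-u_B)^2\dd x\le C\int_U\|\nabla u\|^2\dd x$ for all $u\in C^\infty(\R^d)$.
\end{lem}

This follows from the case of one ball \cite[Section 5.8]{Evans} by comparing averages on overlaps.

\begin{lem}[Laplace's method]\label{lem:laplace}
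Let $\varphi$ be smooth near a compact set $K\subset\R^d$. Suppose that its minimum over $K$ is attained only at an interior point $x_0$, and that $\nabla^2\varphi(x_0)$ is positive definite. Then, as $s\to0$,
\[
(\pi s)^{-\frac d2}\int_K\e^{-\frac{2\varphi}{s}}\dd x=(1+O(s))\,\big(\det\nabla^2\varphi(x_0)\big)^{-\frac12}\,\e^{-\frac{2\varphi(x_0)}{s}}.
\]
\end{lem}

A \emph{Morse function} is one whose Hessian is invertible at every critical point. By a \emph{saddle} we always mean a critical point at which the Hessian has exactly one negative eigenvalue.

\begin{lem}[Local shape of a sublevel set]\label{lem:morse}
Let $f$ be a Morse function and let $f(x)=h$. Then $x$ has arbitrarily small open neighborhoods $U$ such that $U\cap\{f<h\}$ is empty if $x$ is a local minimum, has two components if $x$ is a saddle, and has one component otherwise.
\end{lem}

Indeed, one takes a ball in coordinates in which $f-h$ is linear or, by the Morse lemma~\cite[Lemma 2.2]{Milnor}, a sum of signed squares.

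\section{Main Results}\label{sec:main}

\subsection{Linear convergence}

\begin{mainthm}\label{thm:linear}
Let $f$ satisfy the confining condition and the Villani condition. Then $\lambda_s>0$ for every $s>0$. Moreover, for every initial density $\rho\in L^2(\mu_s^{-1})$ and all $t\ge0$,
\[
\E f(X_s(t))-f^\star\le\epsilon(s)+D(s)\,\e^{-\lambda_st}.
\]
Here $\epsilon(s)=\int(f-f^\star)\,\dd\mu_s\ge0$ is strictly increasing in $s$, and $D(s)=\Var_{\mu_s}(f)^{1/2}\,\|\rho-\mu_s\|_{\mu_s^{-1}}$ is finite.
\end{mainthm}

\subsection{The rate of linear convergence}\label{sec:constants}

\begin{mainthm}\label{thm:rate}
Suppose in addition that $f$ is a Morse function with at least two local minima. Then
\[
\lambda_s=(\alpha+O(s))\,\e^{-\frac{2H_f}{s}}\qquad\text{as }s\to0,
\]
where the constants $H_f,\alpha\in(0,\infty)$ depend only on $f$ and are given by \eqref{eq:H} and \eqref{eq:alpha} below.
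\end{mainthm}

The remainder in \cite[Theorem 2]{SSJ} is written $o(s)$, which is defined there to mean a quantity tending to zero. Theorem~\ref{thm:rate} thus contains that statement.

We now define the two constants. Let $M$ be the set of local minima, and let $M_b=M\cap\{f=b\}$. Since $V_1=-\Delta f<0$ on $M$, the Villani condition shows that $M$ is bounded. A Morse function has finitely many critical points in a bounded set, so $M$ is finite. So is the set $Z_h$ of saddles $z$ with $f(z)=h$, for each $h$.

A \emph{well at level $h$} is a connected component of $\{f<h\}$. A well is bounded and open, and $f=h$ on its boundary. It therefore has a lowest point, which belongs to $M$. In particular, there are finitely many wells at each level. Fix a global minimum $x^\star$.

\begin{defn}[Barrier]
For $m\in M$, let $\ell(m)$ be the infimum of the levels at which $m$ and $x^\star$ lie in the same well. Set
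\begin{equation}\label{eq:H}
H_f=\max_{m\in M}\big(\ell(m)-f(m)\big).
\end{equation}
\end{defn}

If $m\ne x^\star$, then $f>f(m)$ on a small sphere around $m$ that separates it from $x^\star$. Hence $\ell(m)>f(m)$, and $0<H_f<\infty$.

A \emph{step function at level $h$} is a function $a\colon\{f<h\}\to\R$ that is constant on each well. For $z\in Z_h$, let $-\kappa_z$ be the negative eigenvalue of $\nabla^2f(z)$, with unit eigenvector $e_z$. Let $a_z^\pm$ be the value of $a(z\pm\tau e_z)$ for small $\tau>0$, and call $[a]_z=a_z^+-a_z^-$ the \emph{jump} of $a$ at $z$. For a critical point $x$ and a saddle $z$, put
\[
p_x=|\det\nabla^2f(x)|^{-\frac12},\qquad c_z=\frac{\kappa_z\,p_z}{2\pi}.
\]

\begin{defn}[Prefactor]
For $b\in f(M)$, let $\cS_b$ be the finite-dimensional space of step functions $a$ at level $b+H_f$ that satisfy $\sum_{m\in M_{f^\star}}p_m\,a(m)=0$. For $a\in\cS_b$, let
\[
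Q_b(a)=\sum_{z\in Z_{b+H_f}}c_z\,[a]_z^2,\qquad N_b(a)=\sum_{m\in M_b}p_m\,a(m)^2.
\]
Set
\begin{equation}\label{eq:alpha}
\alpha=\min\big\{Q_b(a):\ b\in f(M),\ a\in\cS_b,\ N_b(a)=1\big\}.
\end{equation}
\end{defn}

Lemma~\ref{lem:alpha} shows that this minimum exists and is positive. Theorem~\ref{thm:rate} then follows from two bounds, which also show that neither constant depends on the choice of $x^\star$.

\begin{prop}\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:rate}, $\lambda_s\ge(\alpha-O(s))\,\e^{-2H_f/s}$.
\end{prop}

\begin{prop}\label{prop:upper}
Under the assumptions of Theorem~\ref{thm:rate}, $\lambda_s\le(\alpha+O(s))\,\e^{-2H_f/s}$.
\end{prop}

\subsection{A one-dimensional example}

Let $d=1$, and suppose that the critical points of $f$ are two minima $m$ and $x^\star$ and a maximum $z$ between them. Then $H_f=f(z)-f(m)$. If $f(m)>f^\star$, only $b=f(m)$ contributes to \eqref{eq:alpha}, and the constraint defining $\cS_b$ reads $a(x^\star)=0$. We recover Kramers' prefactor
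\[
\alpha=\frac{c_z}{p_m}=\frac{\sqrt{f''(m)\,|f''(z)|}}{2\pi}.
\]
Ties are handled by the same formula. If $f(m)=f^\star$, it gives $\alpha=c_z(p_m^{-1}+p_{x^\star}^{-1})$. Suppose instead that $f(m)>f^\star$ and that $z$ is replaced by two maxima $z_1,z_2$ of equal height, with a minimum higher than $m$ between them. Minimizing over the value of $a$ on the middle well gives $\alpha=p_m^{-1}(c_{z_1}^{-1}+c_{z_2}^{-1})^{-1}$, which is the rule for conductances in series.

\section{Proof of the Linear Convergence}\label{sec:linear}

We begin with an estimate at infinity that serves both theorems.

\begin{lem}\label{lem:tail}
Given $S>0$, let $R$ be such that $V_S\ge1$ on $\{\|x\|\ge R\}$. There is a constant $C$ such that, for all $0<s\le S$ and $u\in\cC$,
\[
\int_{\|x\|\ge R+1}u^2\,\dd\nu_s\le4\,\cE_s(u)+C\int_{R\le\|x\|\le R+1}u^2\,\dd\nu_s.
\]
\end{lem}

\begin{proof}
For $v\in C_c^\infty(\R^d)$, expanding the square and integrating the cross term by parts gives
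\[
0\le s\int\Big\|\nabla v-\frac vs\nabla f\Big\|^2\dd\nu_s=2\,\cE_s(v)-\int V_s\,v^2\,\dd\nu_s.
\]
Since $V_s\ge V_S$, we get $\int v^2\dd\nu_s\le2\,\cE_s(v)$ whenever $v$ vanishes on $\{\|x\|\le R\}$. This extends to such $v$ in $\cC$, by multiplying with dilations of a fixed cutoff and using bounded convergence. Take $v=\zeta u$, where $\zeta$ is smooth with values in $[0,1]$, vanishes for $\|x\|\le R$ and equals $1$ for $\|x\|\ge R+1$. The claim follows from $\|\nabla v\|^2\le2\|\nabla u\|^2+2u^2\|\nabla\zeta\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix $s$, apply Lemma~\ref{lem:tail} with $S=s$, and let $B=\{\|x\|\le R+1\}$. On $B$ the density of $\nu_s$ lies between two positive constants. Hence Lemma~\ref{lem:poincare} gives
\[
\int(u-u_B)^2\dd\nu_s\le4\,\cE_s(u)+(1+C)\int_B(u-u_B)^2\dd\nu_s\le C_s\,\cE_s(u)
\]
for all $u\in\cC$, so $\lambda_s>0$.

All moments of $f$ under $\mu_s$ are finite, because $(f-f^\star)^k\e^{-2f/s}$ is at most a constant times $\e^{-f/s}$. By the Cauchy--Schwarz inequality and \eqref{eq:decay},
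\[
\E f(X_s(t))-f^\star-\epsilon(s)=\int\big(f-f^\star-\epsilon(s)\big)\big(\rho_s(t,\cdot)-\mu_s\big)\dd x\le D(s)\,\e^{-\lambda_st}.
\]
Finally, differentiating under the integral sign gives $\epsilon'(s)=2s^{-2}\Var_{\mu_s}(f)>0$.
\end{proof}

\section{Computing the Exponential Decay Constant}\label{sec:rate}

In this section $f$ is as in Theorem~\ref{thm:rate}, $H=H_f$, and $s$ is small. We write
\[
X\ll Y\quad\text{if}\quad|X|\le\e^{-\delta/s}\,Y\ \text{ for some $\delta>0$ and all sufficiently small $s$.}
\]
This relation is unaffected if $X$ is multiplied by a constant or by a power of $s$. All sets and cutoff functions below are independent of $s$.

Around each $m\in M$, fix a closed ball $B_m$ that contains no other critical point and satisfies $f(m)<f<f(m)+H/2$ on $B_m\setminus\{m\}$. We take these balls disjoint. By Lemma~\ref{lem:laplace},
\begin{equation}\label{eq:mass}
\nu_s(B_m)=(1+O(s))\,p_m\,\e^{-\frac{2f(m)}{s}}.
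\end{equation}

\subsection{Wells and saddles}

Near $z\in Z_h$ we use orthonormal coordinates $(\tau,y)\in\R\times\R^{d-1}$ centered at $z$, with the $\tau$-axis along $e_z$. Then
\[
f=h-\tfrac12\kappa_z\tau^2+\tfrac12y^TA_zy+O(|\tau|^3+\|y\|^3),
\]
where $A_z$ is positive definite and $\kappa_z\det A_z=p_z^{-2}$. (If $d=1$, the variable $y$ is absent and $\det A_z=1$.) The two functions
\[
\varphi_z^+=f+\kappa_z\tau^2,\qquad\varphi_z^-=y^TA_zy-f
\]
both have a critical point at $z$, with the same positive definite Hessian $\operatorname{diag}(\kappa_z,A_z)$. So for every sufficiently small compact neighborhood $K$ of $z$, Lemma~\ref{lem:laplace} gives
\begin{equation}\label{eq:phases}
(\pi s)^{-\frac d2}\int_K\e^{-2\varphi_z^\pm/s}\,\dd x=(1+O(s))\,p_z\,\e^{\mp\frac{2h}{s}}.
\end{equation}

\begin{lem}\label{lem:step}
Every step function $a$ at level $h$ extends to a locally constant function on $\{f\le h\}\setminus Z_h$. Each $z\in Z_h$ has arbitrarily small open neighborhoods $U_z$, independent of $a$, with the following property: at every point of $U_z\cap\{f\le h\}$ other than $z$, we have $\tau\ne0$, and $a=a_z^\pm$ according to the sign of $\tau$.
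\end{lem}

\begin{proof}
A local minimum at height $h$ is an isolated point of $\{f\le h\}$, and we give it the value $0$. Every other point of $\{f=h\}\setminus Z_h$ lies in the closure of $\{f<h\}$, and by Lemma~\ref{lem:morse} the function $a$ takes a single value near it. We give it that value. The resulting extension is locally constant.

Let $U_z$ be given by Lemma~\ref{lem:morse}, so small that it contains no other critical point and that $f>h$ on $U_z\cap\{\tau=0\}$ except at $z$. The set $U_z\cap\{f<h\}$ misses the hyperplane $\{\tau=0\}$ and meets the $\tau$-axis on both sides of it. Its two components are therefore its parts in $\{\tau>0\}$ and in $\{\tau<0\}$. This proves the last claim on $\{f<h\}$, and the case $f=h$ follows by continuity.
\end{proof}

For each of the finitely many saddles at the levels $b+H$, $b\in f(M)$, we fix such a neighborhood $U_z$. We take these sets disjoint from one another and from the balls $B_m$, and so small that \eqref{eq:phases} holds for all compact neighborhoods $K\subset U_z$ of $z$.

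\begin{lem}\label{lem:alpha}
The minimum in \eqref{eq:alpha} exists and is positive.
\end{lem}

\begin{proof}
Let $m$ attain the maximum in \eqref{eq:H}, and let $b=f(m)$. Then $m$ and $x^\star$ lie in different wells at level $b+H=\ell(m)$, since a path joining them in one well would also join them at a lower level. The indicator of the well of $m$, minus a suitable constant smaller than $1$, belongs to $\cS_b$ and has $N_b>0$. So the set in \eqref{eq:alpha} is nonempty.

Now let $b\in f(M)$ be arbitrary, let $h=b+H$, and suppose that $a\in\cS_b$ satisfies $Q_b(a)=0$. All jumps vanish, so by Lemma~\ref{lem:step} the function $a$ extends to a locally constant function on the compact set $\{f\le h\}$. It then extends in the same way to a neighborhood of that set, which contains $\{f<h+\delta\}$ for some $\delta>0$. Every $m\in M$ with $f(m)\le b$ has $\ell(m)\le h$, and hence $a(m)=a(x^\star)$. The constraint defining $\cS_b$ forces this common value to be $0$, so $N_b(a)=0$.

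Thus both forms descend to the finite-dimensional space $\cS_b/\ker Q_b$, on which $Q_b$ is positive definite. The lemma follows by compactness.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

Let $u\in\cC$ be nonconstant, and write $u_m=u_{B_m}$. After scaling $u$ and adding a constant, we may assume that
\begin{equation}\label{eq:normal}
\cE_s(u)=1,\qquad\sum_{m\in M_{f^\star}}p_mu_m=0.
\end{equation}
By \eqref{eq:gap}, it suffices to show that
\begin{equation}\label{eq:goal}
\e^{-\frac{2H}{s}}\int u^2\,\dd\nu_s\le\frac1\alpha+O(s).
\end{equation}
Every estimate in this subsection is uniform over the functions $u$ satisfying \eqref{eq:normal}.

\begin{lem}\label{lem:flat}
If a compact set $K$ and a closed ball $B$ lie in the same well at level $h$, then
\[
\|u-u_B\|_{L^2(K,\dd x)}\ll\e^{h/s}.
\]
\end{lem}

\begin{proof}
The well is open and connected. Hence $K\cup B$ is contained in a connected finite union $U$ of open balls whose closure lies in the well. We have $h':=\max_{\overline U}f<h$, and Lemma~\ref{lem:poincare} gives
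\[
\int_K(u-u_B)^2\dd x\le C\int_U\|\nabla u\|^2\dd x\le C\,\frac2s\,(\pi s)^{\frac d2}\,\e^{\frac{2h'}{s}}\,\cE_s(u)\ll\e^{\frac{2h}{s}}.\qedhere
\]
\end{proof}

For $b\in f(M)$ and $h=b+H$, define a step function $a_b$ at level $h$ by averaging $u$ over one fixed closed ball in each well. By Lemma~\ref{lem:flat},
\begin{equation}\label{eq:close}
\|u-a_b\|_{L^2(K,\dd x)}\ll\e^{h/s}\qquad\text{for every compact }K\subset\{f<h\}.
\end{equation}
Taking $K=B_m$, we find that
\begin{equation}\label{eq:values}
u_m-a_b(m)\ll\e^{h/s}\qquad\text{whenever }f(m)\le b.
\end{equation}
In view of \eqref{eq:normal}, subtracting from $a_b$ a constant that is $\ll\e^{h/s}$ puts it in $\cS_b$. We do so, and \eqref{eq:close} and \eqref{eq:values} remain valid. The next lemma bounds each jump of $a_b$ by the energy of $u$ near the saddle.

\begin{lem}\label{lem:saddle}
For $b\in f(M)$, $h=b+H$ and $z\in Z_h$,
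\[
c_z\,[a_b]_z^2\,\e^{-\frac{2h}{s}}\le\cE_s(u;U_z)+O(s).
\]
\end{lem}

\begin{proof}
Choose $r>0$, and then $r'>0$, so small that the cylinder $P=\{|\tau|\le2r,\ \|y\|\le r'\}$ lies in $U_z$ and its two ends $K=P\cap\{|\tau|\ge r\}$ lie in $\{f<h\}$. Let $\chi\in C_c^\infty((-2r,2r))$ take values in $[0,1]$ and equal $1$ on $[-r,r]$. Let $\gamma(y)=I_s^{-1}\e^{-y^TA_zy/s}$ be normalized to have integral $1$ over $\{\|y\|\le r'\}$, so that
\[
I_s^2=(1+O(s))\,\frac{(\pi s)^{d-1}}{\det A_z}.
\]
Integrating by parts in $\tau$ and using Lemma~\ref{lem:step}, we get
\[
J:=\int_P\chi(\tau)\gamma(y)\,\partial_\tau u\,\dd x=-\int_K\chi'\gamma\,u\,\dd x=[a_b]_z-\int_K\chi'\gamma\,(u-a_b)\,\dd x.
\]
Since $\gamma$ is bounded by a power of $1/s$, \eqref{eq:close} shows that $J-[a_b]_z\ll\e^{h/s}$. On the other hand, by the Cauchy--Schwarz inequality and \eqref{eq:phases},
\begin{align*}
J^2&\le\int_P\|\nabla u\|^2\e^{-2f/s}\dd x\cdot I_s^{-2}\int_P\e^{-2\varphi_z^-/s}\dd x\\
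&\le(1+O(s))\,\cE_s(u;U_z)\cdot2\pi p_z\det A_z\cdot\e^{\frac{2h}{s}}.
\end{align*}
As $2\pi p_z\det A_z=1/c_z$ and $\cE_s(u;U_z)\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We first bound the values of $u$ at the minima. By \eqref{eq:alpha}, we have $\alpha N_b\le Q_b$ on $\cS_b$. Different values of $b$ involve different saddles, and the sets $U_z$ are disjoint. Summing Lemma~\ref{lem:saddle} therefore gives
\[
\alpha\sum_{b\in f(M)}\e^{-\frac{2(b+H)}{s}}N_b(a_b)\le\sum_{b\in f(M)}\e^{-\frac{2(b+H)}{s}}Q_b(a_b)\le1+O(s).
\]
Set $v_m=\e^{-(f(m)+H)/s}u_m$. By \eqref{eq:values}, the last display yields
\begin{equation}\label{eq:v}
\sum_{m\in M}p_mv_m^2\le\frac1\alpha+O(s).
\end{equation}
In particular, the numbers $v_m$ are bounded.

It remains to show that nothing else contributes to \eqref{eq:goal}. Suppose that a compact set $K$ lies in the same well as $B_m$ at some level $h$, and that $f\ge h-H$ on $K$. Then Lemma~\ref{lem:flat} gives $\|u-u_m\|_{L^2(K,\nu_s)}\ll\e^{H/s}$, and so
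\begin{equation}\label{eq:local}
\e^{-\frac Hs}\,\|u\|_{L^2(K,\nu_s)}\le|v_m|\,\Big(\e^{\frac{2f(m)}{s}}\nu_s(K)\Big)^{\frac12}+O(s).
\end{equation}

\emph{Near a local minimum $m$.} Take $K=B_m$ and $h=f(m)+H$. By \eqref{eq:mass} and \eqref{eq:local},
\begin{equation}\label{eq:nearmin}
\e^{-\frac{2H}{s}}\int_{B_m}u^2\,\dd\nu_s\le p_mv_m^2+O(s).
\end{equation}

\emph{Near any other point $x$.} Take $h=f(x)+H/2$, and let $m$ be a lowest point of the well of $x$ at level $h$. Since $x\notin M$, we have $f(m)<f(x)$, and $B_m$ lies in this well. Let $K$ be a closed ball around $x$, inside the well, on which $f>\max\{f(m),h-H\}$. Then $\nu_s(K)\ll\e^{-2f(m)/s}$, and \eqref{eq:local} gives
\begin{equation}\label{eq:elsewhere}
\e^{-\frac{2H}{s}}\int_Ku^2\,\dd\nu_s=O(s).
\end{equation}

\emph{Conclusion.} Take $R$ as in Lemma~\ref{lem:tail} with $S=1$, and so large that every $B_m$ lies in $\{\|x\|<R\}$. Finitely many of the balls in \eqref{eq:elsewhere} cover the compact set $\{\|x\|\le R+1\}\setminus\bigcup_m\operatorname{int}B_m$. Hence \eqref{eq:elsewhere} holds with this set in place of $K$. This set contains the shell $\{R\le\|x\|\le R+1\}$, so by Lemma~\ref{lem:tail} the same bound holds for $\{\|x\|\ge R+1\}$. Adding these two bounds to \eqref{eq:nearmin} and using \eqref{eq:v}, we obtain \eqref{eq:goal}.
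\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

The test function is an optimal step function whose jumps have been smoothed.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose $b$ and $a\in\cS_b$ with $N_b(a)=1$ and $Q_b(a)=\alpha$. Let $h=b+H$, and extend $a$ as in Lemma~\ref{lem:step}. For $z\in Z_h$, let $\theta_z\in C_c^\infty(U_z)$ take values in $[0,1]$ and equal $1$ on an open neighborhood $U_z'$ of $z$. The function $a$ is locally constant on the compact set $F=\{f\le h\}\setminus\bigcup_zU_z'$, so its level sets in $F$ are finitely many disjoint compact sets. Hence there is $\psi\in C_c^\infty(\R^d)$ that equals $a$ on $F$ and is constant near each point of $F$. Define
\[
u=\psi+\sum_{z\in Z_h}\theta_z\,(g_z-\psi),\qquad
g_z(\tau,y)=a_z^-+[a]_z\sqrt{\frac{\kappa_z}{\pi s}}\int_{-\infty}^{\tau}\e^{-\kappa_z\sigma^2/s}\,\dd\sigma.
\]
Then $u\in C_c^\infty(\R^d)$ is bounded uniformly in $s$, and $u=a(m)$ on $B_m$ whenever $f(m)\le b$.

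\emph{The energy.} We have $\nabla u=\sum_z\theta_z\nabla g_z+G$, where
\[
G=\Big(1-\sum_z\theta_z\Big)\nabla\psi+\sum_z(g_z-\psi)\nabla\theta_z.
\]
The field $G$ is bounded uniformly in $s$ and is supported in a fixed compact set. We claim that $\|G\|\,\e^{-f/s}\ll\e^{-h/s}$ uniformly on some neighborhood of each point $x$. There are three cases.
\begin{itemize}
\item If $f(x)>h$, the claim holds because $G$ is bounded.
\item If $x\in U_z'$ for some $z$, then $G=0$ near $x$.
\item If $x\in F$, then $\psi$ equals the constant $a(x)$ near $x$. Thus $G=0$ near $x$ unless $x\in U_z$ for some $z$. In that case, Lemma~\ref{lem:step} shows that $\tau(x)\ne0$ and that $a(x)=a_z^\pm$ according to the sign of $\tau(x)$. Near $x$, the difference $g_z-\psi$ is then a Gaussian tail, which is $\ll1$.
\end{itemize}
By compactness, $\int\|G\|^2\dd\nu_s\ll\e^{-2h/s}$. For the main terms, \eqref{eq:phases} gives
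\[
\frac s2\int\theta_z^2\,\|\nabla g_z\|^2\dd\nu_s\le\frac{\kappa_z[a]_z^2}{2\pi}\,(\pi s)^{-\frac d2}\int_{\operatorname{supp}\theta_z}\e^{-2\varphi_z^+/s}\dd x=(1+O(s))\,c_z[a]_z^2\,\e^{-\frac{2h}{s}}.
\]
These terms have disjoint supports, so the triangle inequality in $L^2(\nu_s)$ yields
\begin{equation}\label{eq:energy}
\cE_s(u)\le(\alpha+O(s))\,\e^{-\frac{2(b+H)}{s}}.
\end{equation}

\emph{The variance.} Outside the balls $B_m$ with $m\in M_{f^\star}$, we have $f\ge f^\star+\delta$ for some $\delta>0$. For $s<1$, the $\nu_s$-measure of that region is at most
\[
(\pi s)^{-\frac d2}\,\e^{-2(f^\star+\delta)(\frac1s-1)}\int\e^{-2f}\dd x\ll\e^{-\frac{2f^\star}{s}}.
\]
Together with \eqref{eq:mass} and the constraint $\sum_{m\in M_{f^\star}}p_ma(m)=0$, this shows that the mean $\bar u=\int u\,\dd\mu_s$ is $O(s)$. Therefore, by \eqref{eq:mass} and $N_b(a)=1$,
\[
\min_{c\in\R}\int(u-c)^2\dd\nu_s=\int(u-\bar u)^2\dd\nu_s\ge\sum_{m\in M_b}\big(a(m)-\bar u\big)^2\,\nu_s(B_m)=(1+O(s))\,\e^{-\frac{2b}{s}}.
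\]
Dividing \eqref{eq:energy} by this bound proves the proposition, and with it Theorem~\ref{thm:rate}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have obtained the dependence of the convergence rate on the learning rate from the variational formula \eqref{eq:gap} alone. The proof of the two propositions uses the Villani condition only through the inequality $V_1\ge1$ outside a ball. It does not require the set of all critical points to be finite, and it makes no assumption on the trajectories of the gradient flow. Saddles that do not separate two wells need not be identified either, since every step function has zero jump at them.

The argument addresses the spectral gap to relative order $s$. We have not treated the higher eigenvalues or the complete asymptotic expansions found in \cite{Michel,BLM}, which the theorem does not require. Nor have we revisited the comparison of \eqref{eq:sde} with discrete SGD in \cite[Section 3.3]{SSJ}. Finally, the constant in our $O(s)$ term comes from finite coverings and is not explicit. For applications to learning, it would be useful to know for which objectives it can be controlled in terms of the dimension.

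\appendix

\section{Technical Details for Section~\ref{sec:main}}

For generic $f$, the Morse saddle barrier is defined in \cite[Section 6.2]{SSJ} through the labeling procedure of \cite{HHS}; see also \cite[Section 2.1]{Michel}. We check that it equals \eqref{eq:H}. This is not used in the proofs above.

Call $\sigma$ a separating value if some saddle in $Z_\sigma$ joins two different wells at level $\sigma$. The procedure first labels $x^\star$, and then runs through the separating values in decreasing order. At the value $\sigma$, in each well at that level containing no labeled point, it labels a lowest point $m$ and assigns to it the barrier $\sigma-f(m)$. The Morse saddle barrier is the largest of these numbers.

A well that receives a label at level $\sigma$ does not contain $x^\star$. Hence $\sigma\le\ell(m)$, and every assigned barrier is at most $H_f$.

Conversely, let $m$ attain the maximum in \eqref{eq:H}, let $h=\ell(m)$, and let $\Omega$ be the well of $m$ at level $h$. The proof of Lemma~\ref{lem:alpha} shows that $x^\star\notin\Omega$ and that some step function at level $h$ has a nonzero jump. Thus $h$ is a separating value. Once it has been processed, $\Omega$ contains a labeled point $m'\ne x^\star$. This point was labeled at some level $\sigma\ge h$, as a lowest point of a well containing $\Omega$. Therefore $f(m')\le f(m)$, and its barrier satisfies $\sigma-f(m')\ge h-f(m)=H_f$.

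\end{document}
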